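# Tracking keeps the agents together: sharp disagreement bounds for dual methods over time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the agents' estimates can drift while a dual method runs over a time-varying network. Let $\kappa$ be the condition number, $\tau$ the mixing time, and $\eta$ the error in the local minimizations. For PANDA, the dual method of Maros and Jaldén, the worst disagreement caused by the errors is $\Theta(\tau\eta\sqrt{\log\kappa})$. Without errors, the disagreement never exceeds $17/16$ of its initial value. Dual decomposition, with any step-size, can amplify both the errors and the initial disagreement by $\kappa^{1/2-\varepsilon}$. The proof rests on a new bound for the last gradient of inexact gradient descent, which is exact for the standard step-size.

## I. Introduction

Networks that estimate or control a common quantity often act on their current estimates long before an optimization algorithm has converged. It then matters that the estimates stay close to one another at every iteration. We study this requirement for the problem
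$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$
in which only agent $i$ knows $f_i$ and the communication graph changes with time.

Convergence rates for (1) are well understood. DIGing [2] converges linearly by tracking the average gradient with the scheme of [3]. Dual decomposition over time-varying graphs was analyzed in [4]. PANDA [1] applies the tracking scheme inside dual ascent, and Eco-PANDA [5] makes its iterations cheaper. Accelerated methods and matching lower bounds appear in [6], [7]. These rate results do not explain what PANDA gains over dual decomposition. In the badly conditioned experiment of [1] the two methods are about equally fast, although PANDA is reported to look more stable.

In a dual method the disagreement is the norm of the dual gradient, and inexact local minimizations are gradient errors. Such errors are studied in [8], and for dual methods in [9], [10]. Many guarantees concern an averaged iterate, as in [9], or the best iterate, as in [11]. The bounds we know for *every* iterate under bounded errors pass through the objective value or the distance to the optimum, and lose at least a factor $\sqrt\kappa$. The same factor arises from composing arrows (A5) and (A1) of [1].

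In this paper we ask whether this factor is real. It is essentially real for dual decomposition, whereas for PANDA it drops to exactly $\sqrt{\log\kappa}$. Tracking therefore yields an exponential improvement in the dependence on $\kappa$. The main tool is an inequality for inexact gradient descent on any smooth convex function, which to our knowledge is new. Its closest relatives are the logarithmic last-iterate bounds for objective values of subgradient methods [12]–[14]. From these we borrow the comparison of late iterates with one another, and worst cases built from maxima of linear functions. A factor $\sqrt{\log\kappa}$ also governs the path length of exact gradient descent on quadratics [15]. The circle of arrows follows [1], [2], with different norms.

Section II describes the methods and states the results. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes.

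## II. Algorithms

### A. Intuition

Let $f(x)=\sum_i f_i(x_i)$ on $\mathbb R^{np}$, with conjugate $f^*$. Let $\Pi$ be the orthogonal projection onto $\mathcal Y=\{y:\sum_i y_i=0\}$. We write $W(k)$ both for the mixing matrix and for $W(k)\otimes I_p$.

Both methods start from $y(0)\in\mathcal Y$ and solve the local problems up to an arbitrary bounded error:
$$x(k+1)=\nabla f^*(y(k))+\xi_k,\qquad \|\xi_k\|\le\eta .\tag{2}$$
Dual decomposition with step-size $c$ continues with
$$y(k+1)=y(k)-c\,(I-W(k))\,x(k+1).\tag{3}$$
PANDA sets $x(0)=z(0)=0$ and continues with
$$\begin{aligned}z(k+1)&=W(k)z(k)+x(k+1)-x(k),\\ y(k+1)&=y(k)-c\,(x(k+1)-z(k+1)).\end{aligned}\tag{4}$$

Let $F$ be the restriction of $f^*$ to $\mathcal Y$, let $y^\star$ be its minimizer, and put
$$g_k=\nabla F(y(k))=\Pi\nabla f^*(y(k)).$$
We call $\|g_k\|$ the *disagreement*. It differs by at most $\eta$ from the distance of $x(k+1)$ to consensus.

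Exact gradient descent never increases the gradient norm. Iteration (3), however, is gradient descent in a metric that changes with the network. Each change can enlarge the gradient, and the enlargements can compound. PANDA instead approximates gradient descent in one fixed metric. We will see that an error committed $j$ steps ago enters the squared gradient norm with weight at most $1/(2j)$, so errors accumulate only logarithmically.

### B. Main statements

**Assumption 1 (Mixing matrices).** Each $W(k)$ is nonnegative, doubly stochastic and supported on the graph at time $k$. There are $B\ge1$ and $\delta\in[0,1)$ such that every product of $B$ consecutive matrices has norm at most $\delta$ on $\mathbf 1^\perp$.

**Assumption 2 (Objectives).** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient.

Equivalently, each $f_i^*$ is $1/L$-strongly convex with a $1/\mu$-Lipschitz gradient. The function $F$ inherits both properties. Define
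$$\kappa=\frac L\mu,\qquad \tau=\frac B{1-\delta},\qquad \ell=2+\tfrac12\ln(1+2\kappa).$$

**Theorem 1 (PANDA keeps the agents together).** Let Assumptions 1 and 2 hold, let $0<c\le\mu/(32\tau)$, and set $\lambda=(1-\frac c{2L})^{1/4}$. For all $k$, PANDA satisfies
$$\|g_k\|\le 43\left(\lambda^k\|g_0\|+\tau\eta\sqrt\ell\right).\tag{5}$$
If $\eta=0$, it also satisfies
$$\|g_k\|\le\left(1+\frac{2c\tau}\mu\right)\|g_0\|\le\frac{17}{16}\|g_0\|.\tag{6}$$

**Theorem 2 (The error term is optimal).** There are absolute constants $C_0>0$ and $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$, $B$, $\delta$, $\eta>0$ and $0<c\le\mu/(32\tau)$, there is a two-agent instance satisfying Assumptions 1 and 2 on which PANDA, started at $y^\star$, reaches
$$\|g_k\|\ge C_0\,\tau\eta\sqrt{\ln\kappa}.$$

**Theorem 3 (Dual decomposition lets the agents drift).** For every $\varepsilon\in(0,\frac12)$ there are $\delta<1$ and $C_\varepsilon>0$ with the following property. For all $\kappa\ge3$ and $0<c\le2\mu$, there are three-agent quadratic instances, with symmetric mixing matrices and $B=1$, on which dual decomposition reaches

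1. $\|g_k\|\ge C_\varepsilon\,\kappa^{1/2-\varepsilon}\|g_0\|>0$, with $\eta=0$;
2. $\|g_k\|\ge C_\varepsilon\,\kappa^{1/2-\varepsilon}\eta$, when started at $y^\star$.

For $c>2\mu$, iteration (3) can already diverge on the complete graph. The exponent $1/2$ in part 1 cannot be exceeded when $c\le\mu$. Indeed, with $\eta=0$, $B=1$ and $x=x(k+1)$, smoothness gives
$$F(y(k+1))-F(y(k))\le-\tfrac c2\left(\|x\|^2-\|W(k)x\|^2\right)\le-\tfrac c2(1-\delta^2)\|g_k\|^2.$$
Since $\frac\mu2\|\nabla F\|^2\le F-F(y^\star)\le\frac L2\|\nabla F\|^2$, it follows that $\|g_k\|\le\sqrt\kappa\,\|g_0\|$.

The same computation gives dual decomposition the rate $1-\Omega(1/(\kappa\tau))$ at $c=\mu$. By (5) and $\|y(k)-y^\star\|\le L\|g_k\|$, PANDA has a rate of this order too. The two methods thus have comparable rate guarantees and very different disagreement.

We use no result of [1]. Its step-size range is independent of $B$, but relies on $(1-\lambda^B)/(1-\lambda)\le1$, which fails for $B>1$.

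## III. Proof of Theorem 1

We first state the inequality behind the proof and three arrows. We then establish the arrows and close the circle.

### A. Proof structure

Let $h=c/\mu$ and $w_j=1/(2j+1/h)$.

**Theorem 4 (Last gradient under errors).** Let $F$ be any convex function on a Euclidean space with a $1/\mu$-Lipschitz gradient. Let $h\le1$ and $y_{k+1}=y_k-c(g_k+e_k)$, where $g_k=\nabla F(y_k)$ and the $e_k$ are arbitrary. Then
$$\|g_N\|^2\le\|g_0\|^2+\sum_{j=0}^{N-1}w_j\|e_{N-1-j}\|^2.\tag{7}$$
For $h=1$ and every $N$, equality is attained with $g_0=0$ and all $\|e_k\|=1$. The exact worst case is then
$$\|g_N\|^2=1+\tfrac13+\dots+\tfrac1{2N-1}.$$

The equality case is constructed in Section IV-A.

To apply the theorem, note that $x(k)$ and $z(k)$ in (4) always have the same average. Hence $y(k)\in\mathcal Y$ and
$$y(k+1)=y(k)-c(g_k+e_k),\qquad e_k=\Pi\xi_k-\Pi z(k+1).$$
We follow the scalar sequences
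$$G_k=\|g_k\|^2,\qquad E_k=\|e_k\|^2,\qquad D_k=\|g_{k+1}-g_k\|^2.$$
Put $\rho=\lambda^4$ and $\tilde w_j=\rho^jw_j$, and write $(\tilde w*E)_N=\sum_{j=0}^N\tilde w_jE_{N-j}$. For a fixed horizon $K$, define
$$\omega_k=\lambda^{2k}G_0+\tau^2\eta^2\ell,\qquad \|s\|_\omega=\max_{0\le k\le K}\frac{s_k}{\omega_k}.$$
If $G_0=\eta=0$ then $y(k)$ never moves, so we may assume $\omega_k>0$. We often use $\omega_{N-j}\le\lambda^{-2j}\omega_N$. The arrows are:

- (A1) $\|G\|_\omega\le4+37\,\|\tilde w*E\|_\omega$,
- (A2) $\|\tilde w*D\|_\omega\le2h^2\left(\|G\|_\omega+\|\tilde w*E\|_\omega\right)$,
- (A3) $\|\tilde w*E\|_\omega\le27+6\tau^2\|\tilde w*D\|_\omega$.

None of the gains depends on $\kappa$.

### B. Establishing the circle of arrows

*Proof of (7).* Replacing $F$ and $e_k$ by $cF$ and $ce_k$, we may assume that $c=1$ and that $\nabla F$ is $h$-Lipschitz. Following the change of variables in [17], set
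$$\sigma=\tfrac1h-1,\qquad q_k=y_k-g_k,\qquad \varphi_k=F(y_k)-\tfrac12\|g_k\|^2.$$
The inequality $F(y_i)\ge F(y_k)+\langle g_k,y_i-y_k\rangle+\frac1{2h}\|g_i-g_k\|^2$ of [16, Thm. 2.1.5] becomes
$$\varphi_i\ge\varphi_k+\langle g_k,q_i-q_k\rangle+\tfrac\sigma2\|g_i-g_k\|^2.\tag{8}$$
The iteration becomes $v_k:=q_{k-1}-q_k=g_k+e_{k-1}$.

For an index $k$, write $j=N-k$ and $s=j+\sigma$, and define
$$m_k=\frac{q_k-q_N+\sigma g_N}{s},\qquad T_k=2(\varphi_k-\varphi_N)+\sigma\|g_N\|^2-s\|m_k\|^2.$$
Here $m_N=g_N$, also when $\sigma=0$, so that $T_N=0$. Taking $i=N$ in (8) and completing the square gives
$$T_k\le j\|g_k\|^2-s\|g_k-m_k\|^2.\tag{9}$$
Since $(s+1)m_{k-1}=sm_k+v_k$, we have
$$(s+1)\|m_{k-1}\|^2=s\|m_k\|^2+\|v_k\|^2-\tfrac s{s+1}\|v_k-m_k\|^2.$$
Taking $i=k-1$ in (8) therefore gives
$$T_{k-1}-T_k\ge\|g_k\|^2-\|e_{k-1}\|^2+\tfrac s{s+1}\|v_k-m_k\|^2.\tag{10}$$

For $k=N$, this reads $T_{N-1}\ge\|g_N\|^2-w_0\|e_{N-1}\|^2$. For $1\le k<N$, combine (9) and (10) with $\|a\|^2/\alpha+\|b\|^2/\beta\ge\|a-b\|^2/(\alpha+\beta)$ to obtain
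$$\begin{aligned}T_{k-1}-\tfrac{j+1}jT_k&\ge-\|e_{k-1}\|^2+\tfrac s{s+1}\|v_k-m_k\|^2+\tfrac sj\|g_k-m_k\|^2\\&\ge-\tfrac{j+1}{s+j+1}\|e_{k-1}\|^2.\end{aligned}$$
As $s+j+1=1/w_j$, this says
$$\frac{T_{k-1}}{j+1}\ge\frac{T_k}j-w_j\|e_{N-1-j}\|^2.$$
Sum over $k$, and use $T_0/N\le\|g_0\|^2$ from (9). ∎

**Lemma 1 (A1).** We have $\sum_j\tilde w_j\le\ell$ and, for $N\ge1$,
$$G_N\le4\rho^NG_0+36(\tilde w*E)_{N-1}.\tag{11}$$
Consequently (A1) holds.

*Proof.* Let $\theta=c/L=h/\kappa$ and $M=\lceil1/\theta\rceil$. Then
$$\rho=1-\tfrac\theta2,\qquad 1-\theta\le\rho^2,\qquad \rho^{-M}\le2^{\theta M}\le4,\qquad w_j\ge\frac1{3\max\{j,M\}}.$$
Comparison with an integral gives $\sum_{j<M}w_j\le h+\frac12\ln(1+2\kappa)$. Also $\sum_{j\ge M}\tilde w_j\le\frac1{2M}\cdot\frac2\theta\le1$. This proves the first claim.

For $N\le M$, (11) follows directly from (7). Let $N>M$, and put $U_k=\frac2L(F(y(k))-F(y^\star))$, so that $0\le U_k\le G_k$. Smoothness gives
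$$U_{k+1}\le U_k-\theta(G_k-E_k)\le(1-\theta)U_k+\theta E_k.$$
Sum the first inequality over $N-M\le k<N$, and bound $U_{N-M}$ by the second. Some index $a$ in this window then satisfies
$$G_a\le(1-\theta)^{N-M}G_0+\sum_{j=M}^{N-1}\theta(1-\theta)^{j-M}E_{N-1-j}+\frac1M\sum_{j<M}E_{N-1-j}.$$
Now apply (7) from time $a$ to time $N$, and collect coefficients.

- The coefficient of $G_0$ is at most $4\rho^N$.
- For $j<M$, that of $E_{N-1-j}$ is at most $w_j+1/M\le4w_j\le16\tilde w_j$.
- For $j\ge M$, it is at most $16\theta\rho^{2j}\le48(\theta j\rho^j)\tilde w_j\le36\tilde w_j$, because $\theta j\rho^j\le2/\mathrm e$.

This proves (11). Arrow (A1) follows since $36\lambda^{-2}\le37$. ∎

**Lemma 2 (A2).** We have
$$D_k\le h(G_k-G_{k+1})+2h^2E_k,\tag{12}$$
and (A2) holds.

*Proof.* Let $\Delta=g_{k+1}-g_k$. Cocoercivity of $\nabla F$ gives $\langle\Delta,g_k+e_k\rangle\le-D_k/h$. Hence
$$G_{k+1}-G_k\le-\left(\tfrac2h-1\right)D_k-2\langle\Delta,e_k\rangle\le-\tfrac1hD_k+2hE_k,$$
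where we used $2|\langle\Delta,e_k\rangle|\le D_k/(2h)+2hE_k$ and $h\le\frac12$. This is (12).

The weights $\tilde w_j$ decrease, and $\tilde w_j\le h\lambda^{4j}$. Summation by parts yields
$$\begin{aligned}\sum_{k=0}^N\tilde w_{N-k}(G_k-G_{k+1})&\le\tilde w_NG_0+\sum_{j<N}(\tilde w_j-\tilde w_{j+1})G_{N-j}\\&\le\|G\|_\omega\,\omega_N\Big(h+(1-\lambda^2)\sum_{j=1}^N\tilde w_j\lambda^{-2j}\Big)\\&\le2h\|G\|_\omega\,\omega_N.\end{aligned}$$
Convolving (12) with $\tilde w$ now gives (A2). ∎

**Lemma 3 (A3).** Let $a_j=\delta^{\lfloor j/B\rfloor}$, with $0^0=1$, so that $\sum_ja_j=\tau$. Then
$$E_k\le27\tau^2\eta^2+3a_kG_0+3\tau\sum_{j<k}a_jD_{k-1-j},\tag{13}$$
and (A3) holds.

*Proof.* A product of $j$ consecutive mixing matrices has norm at most $a_j$ on $\mathcal Y$. Unroll the recursion for $\Pi z$, using $\Pi x(k+1)=g_k+\Pi\xi_k$ and $x(0)=0$:
$$\|e_k\|\le(1+2\tau)\eta+a_k\|g_0\|+\sum_{j<k}a_j\sqrt{D_{k-1-j}}.$$
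The Cauchy–Schwarz inequality gives (13).

Since $\lambda^{2B}\ge1-Bh/2\ge(1+\delta)/2$, we have
$$\sum_ja_j\lambda^{-2(j+1)}\le\frac B{\lambda^{2B}-\delta}\le2\tau.$$
Convolving (13) with $\tilde w$ therefore gives
$$(\tilde w*E)_N\le27\tau^2\eta^2\ell+6h\tau\lambda^{2N}G_0+6\tau^2\|\tilde w*D\|_\omega\,\omega_N.$$
The first two terms sum to at most $27\omega_N$. ∎

### C. Closing the circle

Let $X=\|\tilde w*E\|_\omega$, which is finite because $K$ is. The three arrows give
$$X\le27+12(h\tau)^2(4+38X).$$
As $h\tau\le1/32$, we get $X\le49$ and then $\|G\|_\omega\le1817<43^2$. This holds for every $K$, which proves (5).

For (6), let $\eta=0$ and $X'=\max_{k\le K}(w*E)_k$. Inequality (7) gives $G_k\le G_0+X'$ for $k\le K$. By (12) and summation by parts,
$$(w*D)_k\le h^2(G_0+X')+2h^2X'.$$
By (13),
$$X'\le3h\tau G_0+3(h\tau)^2(G_0+3X').$$
Thus $X'\le4h\tau G_0$ and $G_k\le(1+4h\tau)G_0$, which implies (6). ∎

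## IV. Lower bounds

Throughout this section, $u_1,u_2,\dots$ are the standard basis vectors.

### A. Equality in Theorem 4

By scaling, take $c=\mu=1$. Let $d_j=1/(2j+1)$ for $0\le j<N$, let $d_N=0$, and put $b_m=m\sqrt{d_{m-1}^2-d_m^2}\le1$. For $k=N-j$, define vectors in $\mathbb R^N$ by
$$\hat g_k=\sum_{m>j}b_mu_m,\qquad \hat q_k=\sum_{m>j}j\left(1-\frac jm\right)b_mu_m,\qquad \hat y_k=\hat q_k+\hat g_k.$$

Let $\phi(q)=\max_{0\le i\le N}\langle\hat g_i,q\rangle$. The vector $\hat q_k$ is nonnegative and supported on $\{m>j\}$. The maximum at $\hat q_k$ is therefore attained by $i=k$, so $\hat g_k\in\partial\phi(\hat q_k)$. It follows that the Moreau envelope
$$\Phi(y)=\min_q\left\{\phi(q)+\tfrac12\|y-q\|^2\right\},$$
which is convex with a 1-Lipschitz gradient, satisfies $\nabla\Phi(\hat y_k)=\hat g_k$.

The error needed to move from $\hat y_{k-1}$ to $\hat y_k$ is
$$\hat q_{k-1}-\hat q_k-\hat g_k=-(2j+1)\sum_{m>j}\frac{b_m}mu_m,$$
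whose norm is $(2j+1)d_j=1$. Finally, $\hat y_0=\hat g_0=0$ and
$$\Gamma^2:=\|\hat g_N\|^2=\sum_{m=1}^Nm^2(d_{m-1}^2-d_m^2)=\sum_{j<N}\frac1{2j+1}.\qquad∎$$

### B. Proof of Theorem 2

We build a network that amplifies errors by a factor of order $\tau$, and use it to steer PANDA along the preceding example. By scaling, it suffices to treat $\eta=256/\tau$. All $O(\cdot)$ constants are absolute.

*The target path.* Let $N=\lfloor\kappa^{1/5}\rfloor\ge3$. Let $\gamma:[0,N]\to\mathbb R^N$ interpolate the points $\hat y_k$ linearly. Its speed is at most $\Gamma+1\le N$, so $\|\gamma\|\le N^2$. For $t\in[k,k+1]$, cocoercivity and convexity along the segment give
$$\|\nabla\Phi(\gamma(t))-\hat g_k\|^2\le\langle\hat g_{k+1}-\hat g_k,\hat y_{k+1}-\hat y_k\rangle\le2b_{N-k}^2\le2.$$

Put $\Psi=\Phi+\|\cdot\|^2/(2N^2)$. Using right derivatives, define $\bar e$ by
$$\dot\gamma=-\nabla\Psi(\gamma)-\bar e.$$
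Then $\|\bar e\|\le1+\sqrt2+1<4$, and $\bar e$ has total variation $O(N^2)$. Since $\hat y_N=\hat g_N$, we also have $\|\nabla\Psi(\gamma(N))\|\ge\Gamma$.

*The objectives.* Identify $(y,-y)/\sqrt2\in\mathcal Y$ with $y\in\mathbb R^N$. Set
$$F(y)=\mu N^3\,\Psi\!\left(\frac y{\mu N^3}\right),\qquad f_1^*(y)=\tfrac12F(\sqrt2\,y),\qquad f_2^*(y)=\tfrac12F(-\sqrt2\,y).$$
Assumption 2 holds because $N^5\le\kappa$, and $y^\star=0$. We take all errors in $\mathcal Y$, so all iterates stay in $\mathcal Y$. With $P_k=y(k)/(\mu N^3)$ and $s=h/N^3$, PANDA reads
$$P_{k+1}=P_k-s(g_k+e_k),\qquad g_k=\nabla\Psi(P_k),\qquad P_0=0.$$

*The network.* A doubly stochastic $2\times2$ matrix acts on $\mathcal Y$ as a scalar $\nu_k\in[-1,1]$. Let $|\nu_k|=\delta$ when $B$ divides $k$, and $|\nu_k|=1$ otherwise. Assumption 1 then holds. For a periodic sequence of signs $t_k$, take $\nu_k=t_kt_{k-1}|\nu_k|$.

Let $A_k$ be the periodic solution of
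$$A_k=|\nu_k|A_{k-1}+1-\nu_k.$$
It satisfies $0\le A_k\le2\tau$ and $A_k-A_{k-1}\le2$. Put $\alpha_k=t_kA_k$, so that
$$\alpha_k=\nu_k\alpha_{k-1}+(1-\nu_k)t_k.$$
Let $\beta$ be the time average of $\alpha_k$. We claim that the signs can be chosen so that $3B$ is a period and $\beta\ge\tau/64$.

If $\tau<64$, take $t_k\equiv1$, which gives $\beta=1$. Otherwise repeat the pattern $(+,+,-)$. Then $1-\nu_i\ge1$ at two of every three consecutive times. At least a quarter of all times $i$ have this property together with $(i\bmod B)\le B/2$. Each such time contributes at least
$$\sum_{k\ge i}\ \prod_{i<l\le k}|\nu_l|=\tau-(i\bmod B)\ge\frac\tau2$$
to the sum of the $A_k$. The average $\bar A$ is therefore at least $\tau/8$. Moreover,
$$A_k+A_{k+1}-A_{k+2}\ge A_k-2\ge\tfrac13(A_k+A_{k+1}+A_{k+2})-4.$$
Hence $\beta\ge(\bar A-4)/3\ge\tau/64$, as claimed.

*The errors.* For $k<k_*=\lfloor N/s\rfloor$, let $\bar e_k=\bar e(sk)$ and $\xi_k=t_{k+1}\bar e_k/\beta$, so that $\|\xi_k\|\le\eta$. Take $\xi_k=0$ afterwards.

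By linearity of the tracker, $e_k=\psi_k-\zeta_k$, where
$$\psi_k=\nu_k\psi_{k-1}+(1-\nu_k)\xi_{k-1},\qquad \zeta_k=\nu_k\zeta_{k-1}+g_k-g_{k-1}.$$
Here $\psi,\zeta,\xi,g,\bar e$ vanish at index $-1$. All sums below run over times before $k_*$.

The vector $R_k=\beta\psi_k-\alpha_k\bar e_k$ satisfies
$$R_k=\nu_kR_{k-1}+\alpha_k(\bar e_{k-1}-\bar e_k),$$
so $\sum\|R_k\|=O(\tau^2N^2)$. The partial sums of $\alpha_k-\beta$ are $O(\tau^2)$ by periodicity. Summation by parts shows that those of $(\alpha_k-\beta)\bar e_k$ are $O(\tau^2N^2)$. Dividing by $\beta$, the partial sums of $\psi_k-\bar e_k$ are $O(\tau N^2)$.

Next, $\|\psi_k\|=O(1)$, and Theorem 1 gives $\|g_k\|=O(N)$. Since $g_0=0$ and $\nabla\Psi$ is 2-Lipschitz,
$$\sum\|\zeta_k\|\le\tau\sum\|g_{k+1}-g_k\|\le2s\tau\sum\left(\|g_k\|+\|\psi_k\|+\|\zeta_k\|\right).$$
As $2s\tau\le\frac12$, this gives $\sum\|\zeta_k\|=O(\tau N^2)$. Altogether,
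$$r_k:=\sum_{i<k}(e_i-\bar e_i)=O(\tau N^2),\qquad k\le k_*.$$

*Comparison.* The maps $P\mapsto P-s(\nabla\Psi(P)+\bar e_k)$ are nonexpansive. Two sequences starting at zero follow these maps approximately.

- The sequence $P_k+sr_k$ has defect at most $2s^2\|r_k\|$ per step.
- The sequence $\gamma(sk)$ has no defect, except at the at most $N$ steps containing a breakpoint. There the defect is at most $2sN$.

The defects sum to $O(s\tau N^3)=O(1)$. Hence $\|P_{k_*}-\gamma(N)\|=O(1)$, and $\|g_{k_*}\|\ge\Gamma-O(1)$. Since $\Gamma^2\ge\frac12\ln(2N+1)\ge\frac1{10}\ln\kappa$ and $\tau\eta=256$, the theorem follows. ∎

### C. Proof of Theorem 3

We pass the disagreement through coordinates of increasing curvature, amplifying it at each transfer.

*The instance.* Let $\Lambda=256^{1/\varepsilon}$, and choose $p$ with $3\Lambda^{p-1}\le\kappa<3\Lambda^p$. Put
$$q_i=\frac2{3\mu}\Lambda^{i-p},\qquad Q_3=\operatorname{diag}(q_1,\dots,q_p).$$
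For $l\in\{1,2\}$, form $Q_l$ from $Q_3$ by inserting $\frac12\sqrt{q_iq_{i+1}}$ at positions $(i,i+1)$ and $(i+1,i)$, for every $i<p$ with $i\equiv l\pmod2$. Then $\frac12Q_3\preceq Q_l\preceq\frac32Q_3$. Quadratic functions $f_l^*$ with Hessians $Q_l$, $l=1,2,3$, therefore satisfy Assumption 2.

Join agents 1 and 2 to agent 3 by edges of weights $\pi_1(k),\pi_2(k)\in\{\frac14,\frac1{4\Lambda}\}$. Let $I-W(k)$ be the weighted Laplacian. Its nonzero eigenvalues lie in $[\frac1{4\Lambda},\frac34]$, so Assumption 1 holds with $B=1$ and $\delta=1-\frac1{4\Lambda}$.

Without errors, the vector $V=(x_1-x_3,\ x_2-x_3)$ evolves by
$$V^+=\left(I-c\begin{bmatrix}Q_1+Q_3&Q_3\\Q_3&Q_2+Q_3\end{bmatrix}\begin{bmatrix}\pi_1I&0\\0&\pi_2I\end{bmatrix}\right)V.\tag{14}$$
Index the entries of $V$ by pairs $(l,i)$. The matrix in (14) has positive diagonal, since $2cq_i\pi_l\le\frac23$. Its other nonzero entries are negative and lie along the path
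$$(2,1),\ (1,1),\ (1,2),\ (2,2),\ (2,3),\ (1,3),\ \dots$$
Reversing the sign of every second coordinate on this path makes all these matrices nonnegative. An entry of their product is then at least the total weight of any chosen set of walks between its two indices.

*One stage.* In stage $i=1,\dots,p-1$, give weight $\frac14$ to the edge $l\equiv i\pmod 2$, and weight $\frac1{4\Lambda}$ to the other edge $l'$. Let $s=cq_i/4\le\frac18$ and $M=\lceil1/(4s)\rceil$, so that $\frac14\le sM\le\frac38$. The stage lasts $2M$ iterations.

Consider the walks $(l,i)\to(l,i+1)\to(l',i+1)$. The two moves have weights $s\sqrt\Lambda/2$ and $s\Lambda$. Waiting has weight $1-2s\Lambda$ at the middle index and $1-2s$ at the other two. Keep the walks that wait fewer than $M$ steps at each of the first two indices. Their total weight is at least
$$(1-2s)^{2M}\cdot\frac{Ms\sqrt\Lambda}2\cdot\frac{1-(1-2s\Lambda)^M}2\ \ge\ \frac18\cdot\frac{\sqrt\Lambda}8\cdot\frac14=\Lambda^{1/2-\varepsilon},$$
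where we used $1-2s\ge4^{-2s}$.

Each stage ends at the index where the next begins. Together, the stages map $V=(u_1,0)$ to a vector with an entry of modulus at least
$$\Lambda^{(p-1)(1/2-\varepsilon)}\ge\left(\frac\kappa{3\Lambda}\right)^{1/2-\varepsilon}.$$
The disagreement is at least $1/\sqrt2$ times this entry.

*The two claims.* For part 1, take $y(0)=0$ and give $f_1^*$ the linear term $\langle u_1,y\rangle$, with no linear term for the other agents. Initially $V=(u_1,0)$ and $0<\|g_0\|\le1$.

For part 2, use no linear terms, so that $y^\star=0$. First hold the weights fixed and apply $\xi_k=(-\eta u_1,0,0)$. This is the exact method for a shifted problem, and it converges because $c\|I-W\|/\mu\le\frac32<2$. The vector $V$ of the exact local minimizers therefore tends to $(\eta u_1,0)$. Once it is close enough, set $\xi_k=0$ and run the stages. ∎

## V. Conclusion

Errors of size $\eta$ in the local minimizations cause a worst-case disagreement of order exactly $\tau\eta\sqrt{\log\kappa}$ in PANDA. Dual decomposition can lose nearly $\sqrt\kappa$, even with three agents and quadratic objectives. This is a provable benefit of PANDA's graph-independent formulation. Theorem 4 also applies beyond networks, since it bounds the constraint violation at every iterate of inexact dual gradient ascent for any strongly convex problem with linear equality constraints.

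The constants were not optimized, and the dimension in both lower bounds grows with $\kappa$. We have not determined the exact exponent for dual decomposition at a fixed $\delta$, nor the disagreement of accelerated methods.
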